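# One Perturbation per Gene: Identifying Every Saturating Cyclic Network and Its Relative Growth Rates from Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Snapshots of an unperturbed cell population do not reveal whether cells circulate through a feedback loop, or whether a state is common because cells move there or because they divide there. Perturbation screens should help, but existing guarantees for cyclic dynamics need a parametric form, a known graph, or generic data. We study diffusions in which all $G$ genes are observed and decay at a known common rate. Transcription and growth rates are arbitrary smooth functions of state and time, bounded together with two derivatives. Interventions rescale mechanisms or replace them by constants. The data are the exact expression distributions, either at light-tailed steady states or over a time interval that starts with matched Gaussian tails. We prove three results. (i) With constant independent noise, a control and one perfect intervention per gene identify *every* such model, with growth determined up to a state-independent term, whereas fewer conditions identify *no* model. (ii) A design identifies every model if and only if an explicit matrix has full column rank, even if the noise is state-dependent and correlated within a bounded region. (iii) For constant noise and multiplicative knock-downs of rates bounded away from zero, the targets and strengths need not be known. For steady states with constant noise and known scalar parameters, a convex program recovers the model with Hölder stability.

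**Keywords:** Cyclic Graphs, Nonparametric Identifiability, Interventions, Fokker–Planck Equation, Trajectory Inference

## 1. Introduction

A model can be trusted to predict an unseen intervention only if the data pin down the mechanisms on which the prediction rests. In single-cell biology this is hard to ensure. Sequencing destroys the cell, so one sees distributions and never trajectories. Weinreb et al. (2018) described the resulting ambiguities: rotational motion is invisible, and drift, noise and proliferation can imitate each other.

CRISPR screens add one distribution for each perturbed gene. Bicycle (Rohbeck et al., 2024) models these as steady states of stochastic differential equations (SDEs) that share all mechanisms except those of the targets. Its authors prove that, under an invertibility condition, perturbing every gene once identifies a *linear* network in a population without selection. They list transient dynamics and imperfect or unknown interventions as future work. Real regulation also saturates and combines its inputs, and real perturbations change how fast cells divide. Does a screen still determine the dynamics when the unknowns are arbitrary functions of all genes and of time?

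Here, we show that it does, provided the rates are smooth and bounded, all genes are observed, degradation is known, and the distributions satisfy the tail conditions of Sec. 3.3. With constant noise, the unknown functions are $G$ transcription rates and one growth rate. A standard screen supplies $G$ perturbed distributions and one control. These suffice for every model, without sparsity, acyclicity, gradient structure or genericity. More generally, for interventions that rescale or replace mechanisms, we characterize all designs with this property.

The reason is a cancellation. Suppose two models explain the same densities and, for the moment, share all scalar parameters and population growth rates. Let $p^0$ be the control density. The differences $\Delta f$ and $\Delta r$ of their transcription and growth rates satisfy $\Delta r=\sum_h\partial_h(p^0\Delta f_h)/p^0$. Under a perfect intervention on gene $g$, the same identity holds with the perturbed density $p^g$ and without the term $h=g$. Subtracting removes the growth rate. For $u=p^0\Delta f$, it leaves

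$$\partial_g u_g=\sum_{h\ne g}u_h\,\partial_h\log(p^g/p^0),\qquad g=1,\dots,G.$$

The leading part of this system does not depend on the data, so it cannot degenerate. We show that a nonzero solution cannot decay at a Gaussian rate, as $u$ must.

## 2. Related Work and Background

**Linear Cyclic Models** Hyttinen et al. (2012) characterize the experiments that identify linear cyclic structural equation models. Continuous Lyapunov models (Varando and Hansen, 2020; Dettling et al., 2023) are the SDE counterpart and underlie Dictys (Wang et al., 2023) and Bicycle. Salehkaleybar (2026) shows that one intervention per strongly connected component generically identifies them up to scale, under graphical and spectral conditions.

**Nonlinear Stationary Diffusions** Lorch et al. (2024) propose these as causal models. Zweig et al. (2026) identify random two-layer drifts from known shift interventions in the small-noise limit. Schwank and Drton (2026a,b) identify nonparametric drifts from one steady state when the noise and the graph are known. The graph must be acyclic, or free of 2-cycles if the density satisfies a concavity condition.

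**Coefficients from Several Densities** Recovering dynamics from perturbed systems goes back at least to Inglese (1997). Bal and Uhlmann (2013) reconstruct elliptic operators, up to a gauge, from solutions whose derivatives satisfy independence conditions. Lin et al. (2025) assume a similar spanning condition on score differences. Botvinick-Greenhouse and Yang (2026) recover a vector field from the action of its evolution operator on finitely many generic densities, with diffusion and reaction terms known. Our rank condition concerns only the design, so it can be checked before the experiment.

**Trajectory Inference with Growth** Lavenant et al. (2024) identify gradient dynamics from time courses. Zhang et al. (2025) show that drift and growth are confounded already in linear-quadratic models. Nguyen and Malysheva (2026) separate them for generic Gaussian snapshots with a common mean. They also show that unrestricted time-dependent growth defeats identification from a complete path of marginals. Zhang (2024) suggests that knock-outs may resolve ambiguities in network inference.

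To our knowledge, no earlier result identifies all members of a nonparametric class with unknown cyclic graph from a fixed finite set of single-variable interventions, even without growth.

## 3. Methods

We introduce the kinetic model in Sec. 3.1, the interventions in Sec. 3.2, the assumptions in Sec. 3.3, and an estimator in Sec. 3.4.

### 3.1. A Nonlinear Model of Regulation and Growth

Let $G\ge2$. The expression state $z\in\mathbb R^G$ of an unperturbed cell follows

$$dz=\big(f(t,z)-z\big)\,dt+\sqrt{2D(t,z)}\,dW,\qquad D=\operatorname{diag}(d_1,\dots,d_G)+a(t,z).\tag{1}$$

Here $f_g$ is the transcription rate of gene $g$, and the degradation rate is one, as in Bicycle. Gene $h$ regulates $g$ if $f_g$ depends on $z_h$. Cycles and self-regulation are allowed. Cells divide and die at net rate $r(t,z)$, and daughters inherit the state of their parent.

The symmetric matrix $a$ is the state-dependent part of the noise. We fix a set $E$ of unordered pairs $\{g,h\}$, with $g=h$ allowed, outside which $a_{gh}=0$. The choice $E=\emptyset$ means constant independent noise.

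### 3.2. Interventions and the Design Matrix

Conditions are indexed by $i=0,\dots,I$. In condition $i$, the coefficients $f$ and $D$ are replaced by

$$b^i_g=\kappa^i_g f_g+\hat\alpha^i_g,\qquad D^i_{gh}=d^i_g\,\mathbf 1_{g=h}+\nu^i_{gh}\,a_{gh},\tag{2}$$

with real constants $\kappa^i_g$, $\hat\alpha^i_g$, $\nu^i_{gh}=\nu^i_{hg}$ and $d^i_g>0$. We require $d^i_g=d_g$ whenever $\kappa^i_g\neq0$. Condition $0$ is the control, with $\kappa^0_g=\nu^0_{gh}=1$ and $\hat\alpha^0=0$.

For $E=\emptyset$, setting $\kappa^i_g=0$ gives the perfect intervention of Rohbeck et al. (2024): the target loses its regulators and receives a new basal rate and noise level. Values in $(0,1)$ describe partial knock-downs, and values above one describe activations. The function $r$ is shared, so perturbations affect fitness only through expression.

The probability density $p^i(t,z)$ of a cell sampled from condition $i$ solves

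$$\partial_tp^i=\mathcal L^ip^i:=\sum_{g,h}\partial_g\partial_h(D^i_{gh}p^i)-\nabla\!\cdot\!\big((b^i-z)p^i\big)+(r-\lambda^i)p^i,\tag{3}$$

where $\lambda^i(t)=\int rp^i\,dz$ is the growth rate of that population.

There are $K=1+G+|E|$ unknown functions. The **design matrix** $M\in\mathbb R^{(I+1)\times K}$ records the factor by which each condition multiplies each of them. Its $i$-th row is

$$M_{i,:}=\big(1,\ (\kappa^i_g)_{g},\ (\nu^i_{gh})_{\{g,h\}\in E}\big).$$

### 3.3. Assumptions

**(A1) Saturation.** The functions $f,r,a$ are smooth on $[0,T]\times\mathbb R^G$. The functions $f$ and $r$ are bounded together with their first and second $z$-derivatives. The matrix $a$ vanishes outside some bounded set, which need not be known. Every $D^i$ is positive definite.

**(A2) Tails.** The $p^i$ are smooth positive probability densities solving (3), and one of the following holds.

- *Steady state.* Nothing depends on $t$, and each $p^i$ decays faster than every power of $|z|$.
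- *Time course.* The $p^i$ are bounded on $[0,T]\times\mathbb R^G$, and
$$\log p^i(0,z)=-\sum_g \frac{z_g^2}{2s^i_g}+o(|z|^2)$$
for constants $s^i_g>0$ with $s^i_g=s^0_g$ whenever $\kappa^i_g\ne0$.

Assumption (A1) admits neural networks with sigmoid activations. On a bounded region it requires only smoothness of $f$ and $r$. By Lemma 7 below, the time-course condition holds, for example, when all conditions start from one steady state of any model satisfying (A1) and (A2), such as a culture before a differentiation cue.

The data are the densities $p^0,\dots,p^I$, on all of $[0,T]$ for a time course. Population sizes are not observed. A model is **identified** if every model satisfying (A1) and (A2) with the same $E$, design matrix and densities has the same $f$, $a$, $\hat\alpha^i$ and $d^i$, and the same $r$ up to an added function of $t$. The last ambiguity is unavoidable, since such a function cancels in $r-\lambda^i$.

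As in the theorems for Bicycle, we take the law of the latent state as given. It is determined by counts that are, given $z$, independent Poisson with means $ce^{z_g}$ for a known $c>0$. Indeed, their generating function at $\mathbf 1-y$, for $y\in[0,1]^G$, is the Laplace transform of $(ce^{z_g})_g$ at $y$.

### 3.4. Inference

Consider steady states with $E=\emptyset$ and known scalars $\kappa^i,\hat\alpha^i,d^i,\lambda^i$. Given density estimates $\hat p^i$, define

$$\mathcal J_{\hat p}(f',r')=\max_i\ \sup_z\ \frac{|\mathcal L^i_{f',r'}\hat p^i(z)|}{1+|z|},\tag{4}$$

where $\mathcal L^i_{f',r'}$ is the operator in (3) with $f',r'$ in place of $f,r$ and the scalars held fixed. This loss is convex in $(f',r')$. It is a nonlinear analogue of the Lyapunov penalty in Bicycle.

## 4. Results

Theorems 1–5 assume (A1) and (A2). Their proofs are in Appendix A.

### 4.1. Which Designs Identify the Dynamics

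**Theorem 1** *If there are fewer than $K$ conditions, no model is identified. For every model and every nonempty open set of states, infinitely many other models have the same densities, agree with it outside that set, and differ from it in $f$ or $a$.*

**Theorem 2** *A design identifies every model if and only if its design matrix has rank $K$. This holds both for steady states and for time courses.*

### 4.2. Single-Gene Screens

**Theorem 3** *Each of the following designs identifies every model with the stated noise structure. In each case, no design with fewer conditions identifies any model.*

1. *Constant independent noise ($E=\emptyset$), $G+1$ conditions: the control and, for each gene $g$, one condition with $\kappa_g\ne1$ and all other factors equal to one. In particular, one perfect intervention per gene suffices.*
2. *State-dependent independent noise ($E$ diagonal), $2G+1$ conditions: those of part 1 and, for each $g$, one condition that sets $\kappa_g$ and all $\nu_{gh}$ to zero and leaves the other factors at one.*
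3. *State-dependent correlated noise ($E$ all pairs), $1+2G+\binom G2$ conditions: those of part 2 and, for each pair of distinct genes, the condition that applies the intervention of part 2 to both.*

Identification fixes the regulatory graph and the law of a cell's trajectory under (1). It also fixes equation (3) for every other choice of constants in (2). With constant noise, a single-gene screen at steady state therefore determines the transient response to every specified combinatorial perturbation of this form.

The design itself can also be recovered.

**Theorem 4** *Consider models with $E=\emptyset$, all $\hat\alpha^i=0$, and $\inf f_g>0$ for every $g$. Suppose that nothing is known about the design except which condition is the control. Within this class, the densities determine all $\kappa^i_g$. If the true design matrix has rank $G+1$, they also determine $f$, all $d^i$, and $r$ up to a function of $t$.*

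This covers unknown guide efficiencies and unknown off-target effects, provided they are the same for all cells in a condition.

### 4.3. Stability

**Theorem 5** *Consider the setting of Sec. 3.4 with a design of rank $G+1$. Let $\mathcal B$ be a ball in the space of pairs $(f',r')$ with finite $C^2(\mathbb R^G)$ norm, containing the true pair. Fix a compact set $S\subset\mathbb R^G$ and $0<\vartheta<\min_{i,g}d^i_g/d_g$. There is a constant $C$, depending on these choices and on the true model and design, such that the following holds. If $\max_i\|\hat p^i-p^i\|_{C^2}\le\epsilon\le1$ and $(\hat f,\hat r)$ minimizes (4) over $\mathcal B$ to within $\epsilon$, then*

$$\sup_S|\hat f-f|\le C\epsilon^{\vartheta},\qquad \sup_S|\hat r-r|\le C\epsilon^{\vartheta/2}.$$

If no intervention lowers a noise level, every $\vartheta<1$ is allowed.

### 4.4. The Role of Saturation

Boundedness cannot simply be dropped. Take $G=2$, $E=\emptyset$, one perfect intervention per gene, $d^i_g=2/3$ and $\hat\alpha^i=0$. For every real $\beta$, the rates

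$$f=(\beta z_2,\ \beta z_1),\qquad r=|z|^2/3-\beta z_1z_2$$

have the stationary solutions $p^0=\mathcal N(0,2\,\mathbb I)$ and $p^1=p^2=\mathcal N(0,\mathbb I)$. For $\beta=0$, substituting $\mathcal N(0,s\,\mathbb I)$ into (3) gives the condition $s^2-3s+2=0$. For other $\beta$, the drift contributes $\beta z_1z_2p^i$ in all three conditions, and the growth term cancels it.

If the state is a vector of molecule counts, the boundary at zero takes over the role of saturation. Let $z\in\mathbb N_0^G$. In condition $i$, let gene $g$ gain a molecule at rate $b^i_g\ge0$ and lose one at rate $z_g$, and let cells grow at rate $r$.

**Proposition 6** *In this count model, suppose the distributions $p^i$ are positive, the scalars $\kappa^i,\hat\alpha^i,\lambda^i$ are known, and $M$ has rank $G+1$. Then the steady states, or the time courses, determine $f$ and $r$. No bound on the rates is needed.*

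## 5. Discussion

Under (A1) and (A2), the ambiguities between rotation, noise and proliferation disappear for every model exactly when the design has full column rank. With constant noise, the standard single-gene screen is a smallest design of this kind. Several questions remain open.

**Unmeasured Genes and Compositional Data:** We assume that the observed state is Markov and that degradation is known. The softmax likelihood of Bicycle is unchanged when a constant is added to all coordinates of $z$, so it does not by itself supply the densities we need.

**Other Interventions:** Equation (2) describes interventions on transcription. A knock-out that disables a protein but leaves its transcript regulated acts on outgoing edges, and is not covered.

**Sample Size and Scalability:** Our proofs identify the scalar parameters and unknown targets through the tails of the densities, and we claim no statistical rate for them. The constant in Theorem 5 may grow quickly with $G$. Theorem 1 shows that any saving in the number of conditions of the form (2) must come from further structure, such as sparsity.

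## Appendix A. Proofs of the Identifiability Results

### A.1. Notation

We index the unknown functions by multi-indices $\mu$. Put $\theta_0=r$ and $\theta_{e_g}=f_g$. For pairs in $E$, put $\theta_{2e_g}=a_{gg}$, and $\theta_{e_g+e_h}=2a_{gh}$ if $g\ne h$. Apart from their effect on $\lambda^i$, these functions enter (3) through the sum

$$\sum_\mu M_{i\mu}(-\partial)^\mu(\theta_\mu p^i).$$

The letter $C$ denotes constants that may change from line to line. A symbol such as $o(|z|)$ refers to the limit $|z|\to\infty$.

### A.2. Tails of the Densities

Fix one condition and drop its index. By (A1), the operator in (3) has the form

$$\mathcal L\psi=\sum_{g,h}D_{gh}\partial_g\partial_h\psi+(z+w)\cdot\nabla\psi+c\,\psi,$$

where $w$, $c$ and their first $z$-derivatives are bounded. Outside a ball, $D=\operatorname{diag}(d)$. Let $s_g(t)>0$ solve

$$\dot s_g=2d_g-2s_g,\tag{5}$$

with the initial value from (A2) for a time course, and with $s_g\equiv d_g$ for a steady state.

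**Lemma 7** *Uniformly in $t\in[0,T]$, $\ \log p(t,z)=-\sum_g z_g^2/(2s_g(t))+o(|z|^2)$.*

*Proof.* For $|\eta|<\min_{g,t}s_g(t)$, put $y_g=z_g/(s_g+\eta)$ and $\psi_\eta=\exp(-\frac12\sum_g z_gy_g)$. Then

$$\frac{\partial_t\psi_\eta}{\psi_\eta}=\sum_g(d_g-s_g)y_g^2,\qquad \frac{\mathcal L\psi_\eta}{\psi_\eta}=\sum_g(d_g-s_g-\eta)y_g^2+O(1+|z|).$$

Hence

$$(\partial_t-\mathcal L)\psi_\eta=\big(\eta|y|^2+O(1+|z|)\big)\psi_\eta.\tag{6}$$

It suffices to show that for every small $\eta>0$ there is a $C$ with $C^{-1}\psi_{-\eta}\le p\le C\psi_\eta$.

*Time course.* Let $u$ be either $p-Ce^{Ct}\psi_\eta$ or $C^{-1}e^{-Ct}\psi_{-\eta}-p$. It is bounded. For large $C$, (A2) gives $u(0,\cdot)\le0$, and (6) gives $(\partial_t-\mathcal L)u\le0$. For large $C'$, the function $\chi=e^{C't}(1+|z|^2)$ satisfies $(\partial_t-\mathcal L)\chi>0$.

For $\epsilon>0$, the function $u-\epsilon\chi$ is negative at $t=0$ and for large $|z|$. At a first point where it reached zero, we would have $(\partial_t-\mathcal L)(u-\epsilon\chi)\ge0$, which is impossible. Letting $\epsilon\to0$ gives $u\le0$.

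*Steady state.* Take $\chi=|z|^{-m}$ with $m>\sup|c|$, so that $\mathcal L\chi=(c-m+O(1/|z|))\chi$. Outside a large ball, $\mathcal L\chi<0$ and, by (6), $\mathcal L\psi_\eta<0<\mathcal L\psi_{-\eta}$. Choose $C$ so that the desired bounds hold on the closed ball.

Let $u$ be either $p-C\psi_\eta$ or $C^{-1}\psi_{-\eta}-p$. Outside the ball $\mathcal Lu>0$, and $u/\chi\to0$ at infinity by (A2). If $u$ were positive somewhere, $u/\chi$ would attain a maximum $\epsilon>0$ outside the ball. There $u-\epsilon\chi$ would have a local maximum of value zero, so $\mathcal L(u-\epsilon\chi)\le0$. This contradicts $\mathcal Lu>0>\mathcal L\chi$. ∎

In particular, a steady state is also a time course in the sense of (A2). Next we show that the expansion can be differentiated. We use Bernstein's classical method for gradient bounds (see Gilbarg and Trudinger, 2001, Ch. 15) after a rescaling.

**Lemma 8** *For every $t\in(0,T]$ and every $g$, $\ \partial_g\log p(t,z)=-z_g/s_g(t)+o(|z|)$.*

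*Proof.* Let $v=\log(p/\psi_0)$. We must show $|\nabla v(t,z)|=o(|z|)$. Outside a ball,

$$\partial_tv=\sum_gd_g\big(\partial_g^2v+(\partial_gv)^2\big)+U\cdot\nabla v+V,$$

where

$$U_g=z_g+w_g-\frac{2d_gz_g}{s_g},\qquad V=c-\sum_g\frac{d_g+w_gz_g}{s_g}.$$

There, $|U|+|V|+|\nabla V|\le C|z|$ and $|\nabla U|\le C$.

For large $R$, define $v_R(\tau,y)=R^{-2}v(\tau,Ry)$ on $Z=[0,t]\times\{\frac12\le|y|\le2\}$. Lemma 7 gives $\sup_Z|v_R|\to0$ as $R\to\infty$. Moreover,

$$\partial_\tau v_R=\sum_gd_g\big(R^{-2}\partial_g^2v_R+(\partial_gv_R)^2\big)+U_R\cdot\nabla v_R+V_R,\tag{7}$$

where $U_R=R^{-1}U(\tau,Ry)$ and $V_R=R^{-2}V(\tau,Ry)$. These satisfy

$$|U_R|+|\nabla U_R|+|\nabla V_R|\le C,\qquad |V_R|\le C/R.$$

Fix a smooth $\zeta:Z\to[0,1]$ that vanishes for $\tau=0$ and for $|y|\in\{\frac12,2\}$, and equals one on $\{t\}\times\{|y|=1\}$. Let $\delta\in(0,1)$ and $\Lambda>0$. Maximize

$$\Phi=\zeta q+\Lambda v_R,\qquad q=n\cdot\nabla v_R,$$

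over all points of $Z$ and all unit vectors $n$. We claim that, for a suitable $\Lambda=\Lambda(\delta)$ and all large $R$, we have $\zeta q\le\delta$ at the maximizer.

The claim gives $|\nabla v_R(t,y)|\le\delta+2\Lambda\sup_Z|v_R|$ for $|y|=1$. Since $\nabla v_R(t,y)=R^{-1}\nabla v(t,Ry)$, letting $R\to\infty$ and then $\delta\to0$ proves the lemma.

Suppose instead that $\zeta q>\delta$ at the maximizer. There $\tau>0$, the point $y$ is interior, $q=|\nabla v_R|>\delta$, and $1/\zeta<q/\delta$. Keep $n$ fixed and put

$$\mathcal P=\partial_\tau-R^{-2}\sum_gd_g\partial_g^2-\sum_g(2d_g\partial_gv_R+U_{R,g})\partial_g.$$

At the maximizer, $\mathcal P\Phi\ge0$ and $\nabla\Phi=0$. Write $d_*=\min_gd_g$. Equation (7) and its derivative in direction $n$ give, at this point,

$$\mathcal Pv_R=V_R-\sum_gd_g(\partial_gv_R)^2\le\frac CR-d_*q^2,$$

$$\mathcal Pq=\partial_nU_R\cdot\nabla v_R+\partial_nV_R\le C(1+q).$$

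Also $|\mathcal P\zeta|\le C(1+q)$. From $\zeta\nabla q=-q\nabla\zeta-\Lambda\nabla v_R$ we get $|\nabla q|\le(C+\Lambda)q^2/\delta$. Using $1<q/\delta$, we obtain

$$\begin{aligned}
0\le\mathcal P\Phi&=\zeta\mathcal Pq+q\mathcal P\zeta-2R^{-2}\sum_gd_g\,\partial_g\zeta\,\partial_gq+\Lambda\mathcal Pv_R\\
&\le q^2\Big(\frac{C}{\delta^2}+\frac{C(1+\Lambda)}{\delta^2R}-\Lambda d_*\Big),
\end{aligned}$$

with $C$ independent of $\delta$, $\Lambda$ and $R$. For $\Lambda=2C/(d_*\delta^2)$ and large $R$, the right side is negative. This contradiction proves the claim. ∎

### A.3. A Uniqueness Principle at Infinity

The next lemma adapts the classical weighted contraction argument for Goursat problems to the case in which the boundary lies at infinity.

**Lemma 9** *Let $\eta>0$ and $L\ge1$. Put $\ell(z)=L+\sum_g|z_g|$ and $\Omega=e^{\eta\ell^2}$. Let $u=(u_k)$ be a finite list of $C^1$ functions on $\mathbb R^G$ such that $\Omega|u|_\infty$ is bounded, where $|u|_\infty=\max_k|u_k|$. Suppose that each $k$ has a coordinate $g(k)$ with*

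$$|\partial_{g(k)}u_k|\le\eta\ell\,|u|_\infty+F$$

*for a function $F\ge0$. Then $\sup\Omega|u|_\infty\le\sup\Omega F/(\eta\ell)$.*

*Proof.* Call the two suprema $X$ and $Y$, and assume $Y<\infty$. Then $|\partial_{g(k)}u_k|\le(X+Y)\eta\ell e^{-\eta\ell^2}$. From any point $z$, follow a ray parallel to axis $g(k)$ along which $|z_{g(k)}|$ increases. Along it, $\ell$ increases at unit speed and $u_k\to0$. Therefore

$$|u_k(z)|\le(X+Y)\int_{\ell(z)}^\infty\eta\ell e^{-\eta\ell^2}\,d\ell=\frac{X+Y}{2\,\Omega(z)}.$$

Thus $X\le(X+Y)/2$. Since $X$ is finite, $X\le Y$. ∎

### A.4. Proof of Theorem 1

We use the device of passing to adjoints from Gromov (1986, Sec. 2.3.8). Let $P_{i\mu}\theta=M_{i\mu}(-\partial)^\mu(p^i\theta)$. Its formal adjoint is $P_{i\mu}^*=M_{i\mu}p^i\partial^\mu$. We seek differential operators $Q_\mu$ in $z$, of order at most $n$, such that

$$\sum_\mu Q_\mu P^*_{i\mu}=0,\qquad i=0,\dots,I.$$

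The coefficients of the $Q_\mu$ are not differentiated in these compositions. At each point $(t,z)$, the requirement is therefore a homogeneous linear system with $(I+1)\binom{n+2+G}{G}$ equations and $K\binom{n+G}{G}$ unknowns. Since $I+1<K$, there are more unknowns than equations for large $n$.

Let $O$ be the given open set. The matrix of the system is smooth in $(t,z)$. Near a point where its rank is maximal over $(0,T)\times O$, the rank is constant. On a neighborhood of that point, the system therefore has a smooth, nowhere vanishing solution. For steady states, we omit $t$.

Taking adjoints gives $\sum_\mu P_{i\mu}Q_\mu^*=0$. Choose a smooth $\psi$, compactly supported in that neighborhood, for which the functions $\Delta_\mu=Q_\mu^*\psi$ are not all zero. Then

$$\sum_\mu M_{i\mu}(-\partial)^\mu(p^i\Delta_\mu)=0\qquad\text{for all }i.$$

Integration gives $\int\Delta_0p^i\,dz=0$. Hence replacing $\theta_\mu$ by $\theta_\mu+\epsilon\Delta_\mu$ preserves every $\lambda^i$ and equation (3). It preserves (A1) for small $\epsilon$. Finally, some $\Delta_\mu$ with $\mu\ne0$ is nonzero, since otherwise the last display would also force $\Delta_0=0$. ∎

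### A.5. Proof of Theorem 2

**Necessity.** Suppose $Mv=0$ with $v\ne0$. Take the model with all $\theta_\mu=0$, $\hat\alpha^i=0$ and $d^i_g=1$. The standard Gaussian density $\phi$ is stationary in every condition. For a nonzero $\psi\in C_c^\infty(\mathbb R^G)$ and $\mathbf 2=(2,\dots,2)$, put

$$\theta'_\mu=\epsilon\,v_\mu\,\phi^{-1}(-\partial)^{\mathbf 2-\mu}\psi.$$

Then $\int\theta'_0\phi\,dz=0$ and

$$\sum_\mu M_{i\mu}(-\partial)^\mu(\theta'_\mu\phi)=\epsilon(Mv)_i\,\partial^{\mathbf 2}\psi=0.$$

For small $\epsilon\neq0$, this is an admissible model with the same densities. The first column of $M$ is nonzero, so $v_\mu\neq0$ for some $\mu\ne0$. No partial derivative of $\psi$ vanishes identically, so this $\theta'_\mu$ is nonzero. The example is both a steady state and a time course.

**Sufficiency.** Let $N$ be a left inverse of $M$. Consider two models with the same densities. We write $\Delta$ for their differences and abbreviate $\Delta_\mu=\Delta\theta_\mu$. Fix $t\in(0,T]$, and a ball outside which the matrices $a$ of both models vanish.

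*Step 1: Noise levels and basal rates.* By Lemma 7, the densities determine the functions $s^i_g$. By (5), they determine every $d^i_g$. Subtracting the two versions of (3) therefore gives, outside the ball,

$$\Delta b^i\cdot\nabla\log p^i=\Delta r-\Delta\lambda^i-\nabla\cdot\Delta b^i.$$

The right side and $\Delta b^i$ are bounded. Evaluate at $z=Re_g$, divide by $R$, and apply Lemma 8. This gives

$$\Delta b^i_g(t,Re_g)\to0\qquad\text{as }R\to\infty.\tag{8}$$

So far we have not used that the two designs agree. For $i=0$, (8) says that $\Delta f_g(t,Re_g)\to0$. Since $\Delta b^i_g=\kappa^i_g\Delta f_g+\Delta\hat\alpha^i_g$, it follows that $\Delta\hat\alpha^i_g=0$.

*Step 2: Separating the mechanisms.* For a positive function $q$, write $T^q_\mu\theta=q^{-1}(-\partial)^\mu(q\theta)$. By Step 1, the difference of the two versions of (3) is

$$\sum_\mu M_{i\mu}\,T^{p^i}_\mu\Delta_\mu=\varepsilon^i,\tag{9}$$

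with $\varepsilon^i=\Delta\lambda^i$. Put $s_g=s_g^0(t)$ and $\phi=\exp(-\sum_gz_g^2/(2s_g))$. Let $u$ be the following list of functions, each with an assigned coordinate.

- For each gene $g$: the function $\phi\,\Delta f_g$, with coordinate $g$.
- For each $\mu=e_g+e_h$ with $\{g,h\}\in E$: the functions $\phi\Delta_\mu$, $\ \partial_g(\phi\Delta_\mu)$ and $\partial_h(\phi\Delta_\mu)$, with coordinates $g$, $h$ and $g$, respectively.

We now replace $p^i$ by $\phi$ in (9) and estimate each error $M_{i\mu}(T^{p^i}_\mu-T^\phi_\mu)\Delta_\mu$.

- For $\mu=0$, the error is zero.
- For $\mu=e_g$, it equals $-\kappa^i_g\,\Delta f_g\,\partial_g\log(p^i/\phi)$. If $\kappa^i_g\ne0$, then $d^i_g=d_g$ and $s^i_g(0)=s^0_g(0)$, so $s^i_g(t)=s_g$. Lemma 8 then gives $\partial_g\log(p^i/\phi)=o(|z|)$.
- For $\mu=e_g+e_h$, the second derivatives of $\Delta_\mu$ cancel. The error is a combination of $\Delta_\mu$, $\partial_g\Delta_\mu$ and $\partial_h\Delta_\mu$ with continuous coefficients, and it vanishes outside the ball. Its size is therefore at most $C|u|_\infty/\phi$.

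Put $\gamma=N\varepsilon$. Applying $N$ to (9) yields

$$\big|T^\phi_\mu\Delta_\mu-\gamma_\mu\big|\le A\,|u|_\infty/\phi\qquad\text{for all }\mu,\tag{10}$$

where $A\ge1$ is a continuous function with $A(z)=o(|z|)$.

*Step 3: The constants $\gamma_\mu$ vanish for $\mu\neq0$.* This step makes population sizes unnecessary. Work on the surface of the cube $[-R,R]^G$, with $R$ large. There $|u|_\infty/\phi$ equals $m(z):=\max_h|\Delta f_h(z)|$, and (10) for $\mu=e_h$ reads

$$\Big|\frac{z_h}{s_h}\Delta f_h-\partial_h\Delta f_h-\gamma_{e_h}\Big|\le o(R)\,m.\tag{11}$$

Call a point of the surface *good* if, for every $h$, either $|z_h|\ge R/2$ or $\Delta f_h(z)=0$. At a good point with $m>0$, apply (11) to an index attaining $m$. Since $\partial_h\Delta f_h$ is bounded, we get $Rm/(2s_h)\le C+o(R)m$. Hence $m\le C/R$ at all good points, and the right sides of (10) and (11) are $o(1)$ there, uniformly as $R\to\infty$.

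The corner $(R,\dots,R)$ is good, and $T^\phi_\mu\Delta_\mu$ vanishes there if $|\mu|=2$. Thus $\gamma_\mu=0$ for these $\mu$.

Now suppose $\gamma_{e_g}\ne0$. After exchanging the two models, we may assume $\gamma_{e_g}>0$. Let $\xi(y)$ be the value of $\Delta f_g$ on the edge where $z_g=y\in[-R,R]$ and all other coordinates equal $R$. This edge lies on the surface because $G\ge2$. Its points with $|y|\ge R/2$ or $\xi(y)=0$ are good, so at these points

$$y\,\xi(y)/s_g-\xi'(y)=\gamma_{e_g}+o(1).\tag{12}$$

On $[R/2,R]$ we have $|\xi|\le C/R$. The mean value theorem gives a point $y_+$ in this interval with $|\xi'(y_+)|\le C/R^2$. For large $R$, (12) then forces $\xi(y_+)>0$. In the same way, $\xi(y_-)<0$ for some $y_-\in[-R,-R/2]$.

At the largest zero $y_0$ of $\xi$ in $[y_-,y_+]$, we have $\xi'(y_0)\ge0$. But (12) gives $\xi'(y_0)=-\gamma_{e_g}+o(1)<0$. This contradiction shows that $\gamma_{e_g}=0$.

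*Step 4: Conclusion.* Now (10) says that $|\partial^\mu(\phi\Delta_\mu)|\le A|u|_\infty$ for all $\mu\ne0$. The derivative of each entry of $u$ in its assigned coordinate is either one of the functions $\partial^\mu(\phi\Delta_\mu)$ or another entry of $u$. In both cases it is bounded by $A|u|_\infty$.

Choose $0<\eta<1/(2G\max_gs_g)$. Since $A=o(|z|)$, we can then choose $L$ so that $A\le\eta\ell$ everywhere. Since $\ell\le L+\sqrt G\,|z|$, the function $\Omega\phi$ is bounded. By (A1), so is $\Omega|u|_\infty$.

Lemma 9 with $F=0$ gives $u=0$, that is, $\Delta f=0$ and $\Delta a=0$. Equation (10) for $\mu=0$ then gives $\Delta r=\gamma_0$, which does not depend on $z$. This holds for every $t\in(0,T]$, and by continuity for $t=0$. ∎

### A.6. Proofs of Theorems 3 and 4

*Theorem 3.* Each design has exactly $K$ conditions, so minimality follows from Theorem 1. By Theorem 2, it remains to show that $Mv=0$ implies $v=0$. Subtract the control row from all other rows.

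The conditions of part 1 give $(\kappa_g-1)v_{e_g}=0$, so every $v_{e_g}=0$. The additional conditions of part 2 give

$$S_g:=\sum_{h:\{g,h\}\in E}v_{e_g+e_h}=0.$$

For diagonal $E$, this means $v_{2e_g}=0$. In part 3, the condition for a pair $g\ne h$ gives $S_g+S_h-v_{e_g+e_h}=0$. Hence $v_{e_g+e_h}=0$, and then $v_{2e_g}=S_g=0$. In all three cases, the control row finally gives $v_0=0$. ∎

*Theorem 4.* Let two models in the class, with factors $\kappa$ and $\kappa'$, have the same densities. The limit (8) did not require equal designs. Along $z=Re_g$, it gives $f'_g-f_g\to0$ in the control and $\kappa'^{\,i}_gf'_g-\kappa^i_gf_g\to0$ in condition $i$. Hence $(\kappa'^{\,i}_g-\kappa^i_g)f_g\to0$. Since $\inf f_g>0$, the factors agree. Theorem 2 gives the rest. ∎

### A.7. Proof of Theorem 5

On $\mathcal B$, the coefficients of $\mathcal L^i_{f',r'}$ are bounded by $C(1+|z|)$. Hence $|\mathcal J_{\hat p}-\mathcal J_p|\le C\epsilon$ on $\mathcal B$. Since $\mathcal J_p(f,r)=0$, we get $\mathcal J_p(\hat f,\hat r)\le C\epsilon$.

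The differences $\Delta f=\hat f-f$ and $\Delta r=\hat r-r$ satisfy (9) with the functions $\varepsilon^i=(\mathcal L^i_{\hat f,\hat r}\,p^i)/p^i$. The bound on the loss gives $|\varepsilon^i|\le C(1+|z|)\epsilon/p^i$. The left side of (9), together with Lemma 8, gives $|\varepsilon^i|\le C(1+|z|)$. The minimum in the theorem includes $i=0$, so $\vartheta<1$, and the two bounds imply

$$|\varepsilon^i|\le C(1+|z|)\,(\epsilon/p^i)^\vartheta.$$

The passage from (9) to (10) did not use that $\varepsilon^i$ is constant. For $E=\emptyset$, the function $A$ depends only on the design and the true densities. Choose $\eta$ and $L$ as in Step 4, and apply Lemma 9 to $u=\phi\,\Delta f$ with $F=C\phi\max_i|\varepsilon^i|$. This gives

$$\sup\Omega\phi\,|\Delta f|_\infty\le C\epsilon^\vartheta\max_i\,\sup\ \Omega\,\phi\,(p^i)^{-\vartheta}.$$

By Lemma 7,

$$\log\big(\phi\,(p^i)^{-\vartheta}\big)=-\frac12\sum_g\Big(\frac1{d_g}-\frac{\vartheta}{d^i_g}\Big)z_g^2+o(|z|^2).$$

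Every bracket is positive, so the last supremum is finite if $\eta$ was chosen small enough. Thus $|\Delta f|\le C\epsilon^\vartheta$ on each fixed compact set.

Apply this on the closed unit neighborhood of $S$. The second derivatives of $\Delta f$ are bounded, so Taylor's formula with step $\epsilon^{\vartheta/2}$ gives $|\nabla\Delta f|\le C\epsilon^{\vartheta/2}$ on $S$. The control equation in (9) reads

$$\Delta r=\varepsilon^0+\nabla\cdot\Delta f+\Delta f\cdot\nabla\log p^0,$$

which yields the bound on $\Delta r$. ∎

### A.8. Proof of Proposition 6

Subtract the master equations of two models with the same data. The time derivatives, degradation terms and known scalars cancel, leaving

$$\Big(\Delta r(z)-\sum_g\kappa^i_g\Delta f_g(z)\Big)p^i(z)+\sum_{g:\,z_g\ge1}\kappa^i_g\,\Delta f_g(z-e_g)\,p^i(z-e_g)=0.$$

We use induction on $\sum_gz_g$. The second sum is empty at $z=0$, and otherwise vanishes by the induction hypothesis. Since $p^i(z)>0$, the vector $(\Delta r(z),-\Delta f(z))$ lies in the kernel of $M$ and is therefore zero. ∎
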